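# A STRONGER MINIMIZATION PROPERTY FOR A CONJUGATE-GRADIENT-TYPE METHOD FOR UNSYMMETRIC LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method USYMQR of Saunders, Simon, and Yip uses three-term recurrences to minimize the residual over a subspace generated from two starting vectors. We extend this minimization property to competitors that leave the subspace. For every matrix and every pair of starting vectors, the smallest residual available after $k$ steps with $s$ additional pairs of Gaussian starting vectors is matched by $O(k(s+\log^3k))$ steps of USYMQR. The order $ks$ cannot be improved. Consequently $O(kN)$ steps match any randomized method that uses $N$ matrix-vector products in $k$ rounds on a random orthogonally equivalent copy of the system. Both comparisons hold in exact arithmetic, up to any fixed factor greater than one in the residual and any fixed failure probability. The constants do not depend on the dimension, the condition number, or the gaps between singular values.

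**Key words.** conjugate gradients, unsymmetric linear systems, randomized algorithms, optimality

**AMS (MOS) subject classification.** 65F10

## 1. Introduction

Saunders, Simon, and Yip [19] showed that finite termination, short recurrences, and a minimization property can be combined for general unsymmetric systems $Ax=b$. Their method USYMQR is based on an orthogonal equivalence $P^*AQ=T$ with $T$ tridiagonal. The first columns of $P$ and $Q$ are multiples of $b$ and of a second vector $c$. At step $j$ the method minimizes the residual over the span of the first $j$ columns of $Q$ [19, Thm. 2]. The process has since been adapted to least-squares and saddle-point problems [5], [15], [18].

This minimization property compares USYMQR only with methods that stay in its own subspace. A competitor may introduce further starting vectors, as block conjugate gradients [17] and its randomized versions [7] do. It may also choose the vectors to be multiplied by some entirely different adaptive rule.

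Three kinds of results address such competitors.

* Against deterministic methods, Krylov subspaces are optimal up to a small factor in the number of steps (Nemirovsky and Yudin [16], Chou [9]). The proof adapts the matrix to the method and fails if the method is randomized.
* Against randomized methods, Dereziński, Epperly, and Meyer [11] and Shamir [20] obtained optimal-order lower bounds. These concern specially constructed hard matrices, and do not cover a given matrix.
* For low-rank approximation, block methods have been compared with single-vector methods [6], [14]. The bounds depend on the gaps between singular values or require a perturbation of the matrix.

Here we prove a comparison that holds for each individual $(A,b,c)$, in its own dimension and with no assumption on the singular values. Let $\rho_j$ be the residual norm of USYMQR at step $j$. Let $\rho_{k,s}$ be the smallest residual norm available after $k$ steps when $s$ Gaussian vectors are adjoined to each of $b$ and $c$. We show that with probability at least $1-\delta$,

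$$\rho_j\le(1+\eta)\rho_{k,s}\qquad\text{for } j\ge C\eta^{-3}k\bigl(s+\log^3(2k/\delta)\bigr),\tag{1.1}$$

where $0<\eta\le1$ and $C$ is an absolute constant. The enlarged process uses about $2ks$ products. Thus, for fixed $\eta,\delta$ and $s\ge\log^3k$, USYMQR matches it with a constant multiple of the products while storing a fixed number of vectors. We know of no earlier result of this kind, even for symmetric matrices.

The subspaces are described in § 2. In § 3 we show that the effect of Gaussian vectors on a residual can be reproduced by a polynomial. This is applied to linear systems in § 4, where we prove (1.1) and extend it to arbitrary randomized methods acting on a random orthogonally equivalent copy of the system. Section 5 treats the symmetric case and a case in which no extra steps are needed. Examples showing the limits of the results are given in § 6.

## 2. The tridiagonalization process and its subspaces

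Throughout, $A$ is a real $n\times n$ matrix, $^*$ denotes the transpose, and norms are Euclidean or spectral unless marked otherwise. The initial guess is zero and arithmetic is exact. The letter $C$ denotes absolute constants, not always the same.

Given nonzero $b$ and $c$, put $p_1=b/\|b\|$, $q_1=c/\|c\|$, and $p_0=q_0=0$. The process of [19] is

$$\beta_{j+1}p_{j+1}=Aq_j-\alpha_jp_j-\gamma_jp_{j-1},\tag{2.1a}$$

$$\gamma_{j+1}q_{j+1}=A^*p_j-\alpha_jq_j-\beta_jq_{j-1}.\tag{2.1b}$$

Here $\alpha_j=p_j^*Aq_j$, and $\beta_{j+1},\gamma_{j+1}$ are the norms of the right-hand sides. If a right-hand side vanishes, we set the new vector to zero and continue. This amounts to continuing by bidiagonalization, as in [18]. The usual induction still shows that the right-hand sides are the components of $Aq_j$ and $A^*p_j$ orthogonal to $p_1,\dots,p_j$ and $q_1,\dots,q_j$, respectively.

For any two initial subspaces $\mathcal P_1,\mathcal Q_1$ define

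$$\mathcal P_{j+1}=\mathcal P_j+A\mathcal Q_j,\qquad \mathcal Q_{j+1}=\mathcal Q_j+A^*\mathcal P_j.\tag{2.2}$$

By induction,

$$A\mathcal Q_j=\sum_{1\le 2i+1\le j}(AA^*)^iA\mathcal Q_1+\sum_{2\le2i\le j}(AA^*)^i\mathcal P_1.\tag{2.3}$$

We reserve the notation $\mathcal P_j,\mathcal Q_j$ for the choice $\mathcal P_1=\operatorname{span}(b)$, $\mathcal Q_1=\operatorname{span}(c)$. Then $\mathcal Q_j=\operatorname{span}(q_1,\dots,q_j)$, and the minimization property of [19] reads

$$\rho_j=\min_{x\in\mathcal Q_j}\|b-Ax\|.\tag{2.4}$$

If $r\in b+A\mathcal Q_k$ and $\chi$ is a polynomial of degree at most $e$ with $\chi(0)=1$, then (2.3) gives $\chi(AA^*)r\in b+A\mathcal Q_{k+2e}$. Hence

$$\rho_{k+2e}\le\|\chi(AA^*)r\|.\tag{2.5}$$

Now let $Y$ and $Z$ be $n\times s$ matrices whose entries are independent standard Gaussian variables. Let $\widetilde{\mathcal P}_j,\widetilde{\mathcal Q}_j$ be the spaces (2.2) started from the column spaces of $[b,Y]$ and $[c,Z]$, and put

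$$\rho_{k,s}=\min_{x\in\widetilde{\mathcal Q}_k}\|b-Ax\|.\tag{2.6}$$

## 3. Replacing random vectors by a polynomial

In this section we work in the coordinates of a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $f_1,f_2:\mathbb R\to\mathbb R^d$ be vectors of polynomials, and let $F_\nu$ be the $n\times d$ matrix with rows $f_\nu(\lambda_i)^*$. Let $g_1,\dots,g_{2s}$ be independent standard Gaussian $n$-vectors. Put $\nu(l)=1$ for $l\le s$ and $\nu(l)=2$ otherwise, and define

$$W=\bigl[\operatorname{diag}(g_1)F_{\nu(1)},\ \dots,\ \operatorname{diag}(g_{2s})F_{\nu(2s)}\bigr].\tag{3.1}$$

Denote by $\Psi_R$ the set of products of at most $R$ factors of the form $1-f_\nu(\lambda)^*Mf_\nu(\lambda)$. The index $\nu$ and the real symmetric matrix $M$ may vary from factor to factor.

**THEOREM 1.** *Let $b\in\mathbb R^n$, let $\mathcal L$ be any fixed subspace of $\mathbb R^n$, and let $s,d\ge1$, $0<\eta\le1$, $0<\delta<1$. Put $R=C\eta^{-3}(s+\log^3(2d/\delta))$. With probability at least $1-\delta$,*

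$$\inf_{\psi\in\Psi_R,\ r\in b+\mathcal L}\|\psi(\Lambda)r\|\le(1+\eta)\operatorname{dist}\bigl(b,\ \mathcal L+\operatorname{range}W\bigr).\tag{3.2}$$

We use three published results.

**(A)** (Bandeira, Boedihardjo, and van Handel [3].) Let $B=\sum_i\xi_iB_i$, where the $B_i$ are fixed square matrices of order $n_0$ and the $\xi_i$ are independent standard Gaussian variables. Put

$$\sigma(B)^2=\max\Bigl(\Bigl\|\sum B_i^*B_i\Bigr\|,\Bigl\|\sum B_iB_i^*\Bigr\|\Bigr),\qquad v(B)^2=\sup_{\|M\|_F\le1}\sum(\operatorname{tr}B_i^*M)^2.$$

Then $\mathbb E\|B\|\le2\sigma(B)+C\sigma(B)^{1/2}v(B)^{1/2}(\log2n_0)^{3/4}$.

Write $\|B\|_{L^m}=(\mathbb E\|B\|^m)^{1/m}$. As a function of the $\xi_i$, the norm $\|B\|$ has Lipschitz constant at most $v(B)$. Therefore (A) and Gaussian concentration give

$$\|B\|_{L^{2m}}\le C\bigl(\sigma(B)+m^{3/2}v(B)\bigr)\qquad\text{for integers } m\ge\log2n_0.\tag{3.3}$$

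**(B)** (Kyng, Luh, and Song [12].) Given finitely many vectors $x_i$ and numbers $t_i\in[0,1]$, there is a set $S$ of indices such that

$$\Bigl\|\sum_{i\in S}x_ix_i^*-\sum_it_ix_ix_i^*\Bigr\|\le4\Bigl\|\sum_it_i(1-t_i)\|x_i\|^2x_ix_i^*\Bigr\|^{1/2}.$$

**(C)** (Bownik, Casazza, Marcus, and Speegle [4].) A finite family of unit vectors with $\|\sum u_iu_i^*\|\le L$ can be partitioned into at most $CL$ subfamilies, each with Gram matrix $\succeq\frac12I$.

Both (B) and (C) rest on the solution of the Kadison–Singer problem by Marcus, Spielman, and Srivastava [13].

The proof of Theorem 1 has four steps. We construct a weighted norm (Lemma 1) in which the random vectors give almost no improvement (Lemma 2). The coordinates with weight less than one are then annihilated, some by a vector from $\mathcal L$ (Lemma 3) and the rest by a polynomial (Lemma 4).

Fix

$$\theta=\eta/2,\qquad m=\lceil\log(4sd/\delta)\rceil,\qquad \tau=\frac{\theta}{C_0(s+m^3)},\tag{3.4}$$

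where the absolute constant $C_0\ge4e$ is chosen in Lemma 2. Fix also $\varepsilon>0$, which will tend to zero at the end.

For $\omega\in(0,1]^n$, let $D=\operatorname{diag}(\sqrt{\omega_i})$. Let $\Pi$ be the orthogonal projector onto $(D\mathcal L)^\perp$, and let $\pi_i=\Pi_{ii}=\|\Pi e_i\|^2$. Define

$$G_\nu=\varepsilon I+\sum_i\omega_i\pi_if_\nu(\lambda_i)f_\nu(\lambda_i)^*,\qquad K_\nu(\lambda)=f_\nu(\lambda)^*G_\nu^{-1}f_\nu(\lambda).\tag{3.5}$$

The first lemma is modeled on the reweighting of rows by Cohen et al. [10]. The factors $\pi_i$ are added to account for $\mathcal L$.

**LEMMA 1.** *There is an $\omega\in(0,1]^n$ such that*

$$\omega_i=\frac{\tau}{\max(\tau,K_1(\lambda_i),K_2(\lambda_i))},\qquad i=1,\dots,n.\tag{3.6}$$

*Proof.* The right-hand side is continuous in $\omega$ on $(0,1]^n$. Since $K_\nu(\lambda_i)\le\|f_\nu(\lambda_i)\|^2/\varepsilon$, it lies in $[\omega_0,1]$ for some $\omega_0>0$ independent of $\omega$. Apply Brouwer's theorem on $[\omega_0,1]^n$. □

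From now on $\omega$ is any solution of (3.6). It does not depend on the $g_l$. We put $\hat r=\Pi Db$.

**LEMMA 2.** *With probability at least $1-\delta$,*

$$\|r+W\xi\|^2+\varepsilon\|\xi\|^2\ge(1-\theta)\|\hat r\|^2\qquad\text{for all } r\in b+\mathcal L,\ \xi\in\mathbb R^{2sd}.\tag{3.7}$$

*Proof.* Let $G$ be block diagonal with blocks $G_{\nu(l)}$, and put

$$X=\Pi DWG^{-1/2},\qquad a_{li}=\sqrt{\omega_i}\,G_{\nu(l)}^{-1/2}f_{\nu(l)}(\lambda_i).$$

Then $X=\sum_{l,i}g_{li}\,\Pi e_i(e_l\otimes a_{li})^*$. By (3.5) and (3.6),

$$\|a_{li}\|^2\le\tau,\qquad\sum_i\pi_ia_{li}a_{li}^*=I-\varepsilon G_{\nu(l)}^{-1}\preceq I.\tag{3.8}$$

In particular $\mathbb EX^*X=I-\varepsilon G^{-1}$. Put $\Delta=X^*X-\mathbb EX^*X$ and $\zeta=G^{1/2}\xi$. Since $\|\Pi D\|\le1$, the left-hand side of (3.7) is at least

$$\|\hat r+X\zeta\|^2+\varepsilon\zeta^*G^{-1}\zeta=\|\hat r\|^2+2\hat r^*X\zeta+\zeta^*(I+\Delta)\zeta.$$

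If $\|\Delta\|\le\frac12$, this is at least $\|\hat r\|^2-2\|X^*\hat r\|^2$. It remains to bound $X^*\hat r$ and $\Delta$.

We use the following observation twice. If $h_1,\dots,h_{2s}$ are independent centered Gaussian vectors with $\mathbb E\|h_l\|^2\le1$, then

$$\Bigl\|\sum_l\|h_l\|^2\Bigr\|_{L^m}\le2s+2m.\tag{3.9}$$

Indeed, $\|h_l\|^2$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most one. By Minkowski's inequality its integer moments are at most those of $\chi_1^2$. Expanding the $m$th power of the sum therefore gives at most the $m$th moment of $\chi^2_{2s}$, which is $2s(2s+2)\cdots(2s+2m-2)$.

The blocks $\sum_ig_{li}\hat r_ia_{li}$ of $X^*\hat r$ are independent and have mean square norm at most $\tau\|\hat r\|^2$. By (3.9) and Markov's inequality, except with probability $e^{-m}$,

$$2\|X^*\hat r\|^2\le4e\tau(s+m)\|\hat r\|^2\le\theta\|\hat r\|^2.\tag{3.10}$$

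Next let $y=\|\Delta\|_{L^{2m}}$, which is finite, and let $X'$ be an independent copy of $X$. The matrices $X_\pm=(X\pm X')/\sqrt2$ are also independent copies of $X$, and

$$X^*X-X'^*X'=X_+^*X_-+X_-^*X_+.$$

By Jensen's inequality,

$$y\le2\|X^*X'\|_{L^{2m}}.\tag{3.11}$$

Let $z_i^*$ be the $i$th row of $X'=\Pi X'$. Conditionally on $X'$, the matrix $B=X^*X'$ has the form required in (A), with coefficients $B_{li}=(e_l\otimes a_{li})z_i^*$. We have

$$\sum_{l,i}B_{li}^*B_{li}\preceq2s\tau X'^*X',\qquad \sum_{l,i}B_{li}B_{li}^*=\Gamma:=\bigoplus_l\sum_i\|z_i\|^2a_{li}a_{li}^*.$$

If $M$ has block rows $M_l$, then

$$\sum_{l,i}(a_{li}^*M_lz_i)^2\le\tau\sum_l\|M_lX'^*\|_F^2\le\tau\|X'\|^2\|M\|_F^2.$$

Thus

$$\sigma(B)\le\sqrt{2s\tau}\,\|X'\|+\|\Gamma\|^{1/2},\qquad v(B)\le\sqrt\tau\,\|X'\|.\tag{3.12}$$

To bound $\Gamma$, note that the $2s$ blocks of $z_i$ are independent Gaussian vectors, with mean square norms $\sum_j\Pi_{ij}^2\|a_{lj}\|^2\le\tau\pi_i$. By (3.9) we may write $\|z_i\|^2=\tau\pi_i\kappa_i$, where $\kappa_i\ge0$ and $\|\kappa_i\|_{L^m}\le2s+2m$.

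For a unit vector $w$, the numbers $\pi_i(a_{li}^*w)^2$ have sum at most one by (3.8). Hence

$$\Bigl(\sum_i\kappa_i\pi_i(a_{li}^*w)^2\Bigr)^m\le\sum_i\kappa_i^m\pi_i(a_{li}^*w)^2.$$

Summing over an orthonormal eigenbasis of each block of $\Gamma$, and then taking expectations, gives

$$\mathbb E\operatorname{tr}\Gamma^m\le\tau^m\sum_{l,i}\mathbb E\kappa_i^m\,\pi_i\|a_{li}\|^2\le2sd\,\tau^m(2s+2m)^m.$$

Since $2sd\le e^m$, we obtain $\|\Gamma\|_{L^m}\le2e\tau(s+m)$. Also $\|X'\|_{L^{2m}}^2\le1+y$.

We now apply (3.3) conditionally on $X'$ and use (3.11) and (3.12). The result is

$$y^2\le C\tau(s+m^3)(1+y)\le(C/C_0)(1+y).$$

Choose $C_0$ so that $C/C_0\le1/20$. Then $y\le\frac14$, and $\|\Delta\|>\frac12$ has probability at most $4^{-m}$. Together with (3.10), the total failure probability is at most $2e^{-m}\le\delta$. □

The rest of the argument is deterministic. Let $H=\{i:\omega_i<1\}$. By (3.6) we can split $H$ into disjoint sets $H_1,H_2$ such that

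$$K_\nu(\lambda_i)=\tau/\omega_i>\tau\quad(i\in H_\nu),\qquad K_1(\lambda_i),\,K_2(\lambda_i)\le\tau\quad(i\notin H).\tag{3.13}$$

For $i\in H_\nu$ define the unit vector

$$u_i=K_\nu(\lambda_i)^{-1/2}\,G_\nu^{-1/2}f_\nu(\lambda_i),$$

regarded as an element of the $\nu$th summand of $\mathbb R^d\oplus\mathbb R^d$. From (3.5) and (3.13),

$$\tau\sum_{i\in H}\pi_iu_iu_i^*\preceq I.\tag{3.14}$$

We remove the factors $\pi_i$ by passing to a subset of $H$. The selection is a deterministic form of sampling by leverage scores [21].

**LEMMA 3.** *There are $S\subseteq H$ and $r\in b+\mathcal L$ such that $r_i=0$ for $i\in H\setminus S$, and*

$$\sum_{i\notin H}r_i^2\le\frac{\|\hat r\|^2}{1-\theta},\qquad\Bigl\|\sum_{i\in S}u_iu_i^*\Bigr\|\le\frac{128}{\tau\theta^2}.\tag{3.15}$$

*Proof.* Put $a=\theta^2/64$. For $i\in H$ with $\pi_i>0$ let

$$t_i=\min(1,\pi_i/a),\qquad x_i=\begin{bmatrix}t_i^{-1/2}\,\Pi e_i\\ \sqrt{\tau a}\,u_i\end{bmatrix}.$$

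The matrix $\sum t_ix_ix_i^*$ is positive semidefinite. Its first diagonal block is $\preceq\Pi$, and its second is $\preceq I$ by (3.14). Hence its norm is at most 2.

Whenever $t_i<1$ we have $\|x_i\|^2=a+\tau a\le2a$. Thus (B) gives a set $S$ with

$$\Bigl\|\sum_{i\in S}x_ix_i^*-\sum_it_ix_ix_i^*\Bigr\|\le4\sqrt{4a}=\theta.\tag{3.16}$$

The second diagonal block of (3.16) shows that $\tau a\|\sum_Su_iu_i^*\|\le2$. This is the second inequality in (3.15).

Let $\Theta$ be diagonal, with entries $1$ for $i\notin H$, $1/t_i$ for $i\in S$, and $0$ for $i\in H\setminus S$. Since $\Pi e_i=0$ when $\pi_i=0$, the first diagonal block of (3.16) says that $\|\Pi\Theta\Pi-\Pi\|\le\theta$. So there is a $w\in\operatorname{range}\Pi$ with

$$\Pi\Theta w=\hat r,\qquad\|w\|\le\|\hat r\|/(1-\theta).$$

Put $r=D^{-1}\Theta w$. Then $\Pi D(r-b)=0$, so $r\in b+\mathcal L$. Clearly $r$ vanishes on $H\setminus S$. Finally,

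$$\sum_{i\notin H}r_i^2=\sum_{i\notin H}w_i^2\le w^*\Theta w=w^*\hat r\le\frac{\|\hat r\|^2}{1-\theta}.\qquad\square$$

Outlying eigenvalues are classically removed by one linear factor each [1]. Such factors can be very large on the rest of the spectrum. The factors constructed next have modulus at most one at every $\lambda_i$ with $i\notin H$.

**LEMMA 4.** *There is a $\psi\in\Psi_{R_0}$, with $R_0=C/(\tau\theta^2)$, such that $\psi(\lambda_i)=0$ for $i\in S$ and $|\psi(\lambda_i)|\le1$ for $i\notin H$.*

*Proof.* Apply (C) to $S\cap H_1$ and to $S\cap H_2$. By (3.15) this gives at most $R_0$ parts in all.

Let $J\subseteq H_\nu$ be one of the parts. Let $U_J$ be the $d\times|J|$ matrix with columns $u_j$, and let $\tilde u_j$ be the columns of $U_J(U_J^*U_J)^{-1}$. Then $\tilde u_j^*u_i=\delta_{ij}$ for $i,j\in J$, and

$$\Bigl\|\sum_{j\in J}\tilde u_j\tilde u_j^*\Bigr\|=\|(U_J^*U_J)^{-1}\|\le2.$$

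Define

$$\phi_J(\lambda)=\sum_{j\in J}\frac{\bigl(\tilde u_j^*G_\nu^{-1/2}f_\nu(\lambda)\bigr)^2}{K_\nu(\lambda_j)}.$$

This is a quadratic form in $f_\nu(\lambda)$, and $\phi_J(\lambda_i)=1$ for $i\in J$. For $i\notin H$, (3.13) gives

$$0\le\phi_J(\lambda_i)\le2K_\nu(\lambda_i)/\tau\le2.$$

The product $\psi=\prod_J(1-\phi_J)$ has the required properties. □

*Proof of Theorem* 1. Since $(1+\log2s)^3\le Cs$, we have $s+m^3\le C(s+\log^3(2d/\delta))$. Hence $R_0\le R$ if the constant in $R$ is large enough.

Take $r$ and $\psi$ from Lemmas 3 and 4. The vector $\psi(\Lambda)r$ vanishes on all of $H$, and

$$\|\psi(\Lambda)r\|^2\le\sum_{i\notin H}r_i^2\le\|\hat r\|^2/(1-\theta).$$

Denote the left-hand side of (3.2) by $\rho_*$. It is not random and does not depend on $\varepsilon$. By Lemma 2, with probability at least $1-\delta$,

$$(1-\theta)^2\rho_*^2\le\min_{r\in b+\mathcal L,\ \xi}\bigl(\|r+W\xi\|^2+\varepsilon\|\xi\|^2\bigr).$$

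As $\varepsilon$ decreases to zero, the right-hand side decreases to the square of the distance in (3.2). The corresponding events decrease, so their intersection has probability at least $1-\delta$. Since $(1-\theta)^{-1}\le1+\eta$, the theorem follows. □

## 4. Solving linear systems

We now return to USYMQR. In Theorems 2–5 we assume $0<\eta\le1$ and $0<\delta<1$.

**THEOREM 2.** *Let $A$ be any real $n\times n$ matrix, let $b,c\ne0$, and let $k,s\ge1$. With probability at least $1-\delta$,*

$$\rho_j\le(1+\eta)\rho_{k,s}\qquad\text{for all } j\ge C\eta^{-3}k\bigl(s+\log^3(2k/\delta)\bigr).\tag{4.1}$$

*Proof.* Pass to bases of left and right singular vectors. This does not change the distribution of $Y$ and $Z$, so we may assume that $A=\Lambda$ is diagonal. Put $d=\lceil k/2\rceil$, $\mathcal L=A\mathcal Q_k$, and

$$f_1(\lambda)=(\lambda,\lambda^3,\dots,\lambda^{2d-1})^*,\qquad f_2(\lambda)=(\lambda^2,\lambda^4,\dots,\lambda^{2d})^*.$$

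Let $g_1,\dots,g_{2s}$ be the columns of $[Z,Y]$. By (2.3), $A\widetilde{\mathcal Q}_k\subseteq\mathcal L+\operatorname{range}W$. The distance in (3.2) is therefore at most $\rho_{k,s}$.

Every $\psi\in\Psi_R$ has the form $\chi(\lambda^2)$ with $\chi(0)=1$ and $\deg\chi\le2dR$. By (2.5), the left-hand side of (3.2) is at least $\rho_j$ for all $j\ge k+4dR$. □

Interchanging $(A,b,c)$ with $(A^*,c,b)$ gives the same statement for the system $A^*y=c$, which the recurrences (2.1) solve at the same time.

We next consider general competitors. A *method* receives two vectors $b',c'$ and has access to a matrix $A'$ only through products. In each *round* it names some vectors to be multiplied by $A'$ and some to be multiplied by $A'^*$, and then receives the results. Between rounds it may use random numbers and perform arbitrary measurable computations, with unlimited storage. At the end it returns a vector $x'$. A sequential method with $N$ products has $N$ rounds.

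We apply the method to

$$A'=UAV^*,\qquad b'=Ub,\qquad c'=Vc,\tag{4.2}$$

with $U$ and $V$ orthogonal. These transformations leave the coefficients in (2.1), and every $\rho_j$, unchanged. The method may be designed with full knowledge of $(A,b,c)$.

**THEOREM 3.** *Let $U$ and $V$ be independent, uniformly distributed orthogonal matrices. Suppose that a method applied to* (4.2) *uses at most $N$ products in at most $k$ rounds, where $1\le k\le N$. With probability at least $1-\delta$,*

$$\rho_j\le(1+\eta)\|b'-A'x'\|\qquad\text{for all } j\ge C\eta^{-3}k\bigl(N+\log^3(2/\delta)\bigr).\tag{4.3}$$

The reduction of adaptive methods to block Krylov spaces is due to Chewi et al. [8]; see also [2]. We prove the two-sided version that we need.

*Proof.* Take $s=N+1$. We construct $U$ and $V$ jointly with $Y$ and $Z$ so that

$$V^*x'\in\widetilde{\mathcal Q}_{k+1}.\tag{4.4}$$

The matrices are generated gradually. At each moment $U$ has been fixed on a subspace $\mathcal E$ and $V$ on a subspace $\mathcal F$. Conditionally on everything used so far, they are independent and uniform among the orthogonal matrices with these restrictions. The following two operations, applied to vectors determined by the past, preserve this property.

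(a) To evaluate $Vw$ for $w\notin\mathcal F$, normalize the component of $w$ orthogonal to $\mathcal F$. Draw its image uniformly from the unit sphere of $(V\mathcal F)^\perp$, using new randomness. This replaces $\mathcal F$ by $\mathcal F+\operatorname{span}(w)$.

(b) To evaluate $V^*w'$ for $w'\notin V\mathcal F$, normalize the component of $w'$ orthogonal to $V\mathcal F$. Its preimage must be uniform on the unit sphere of $\mathcal F^\perp$. Take it to be the normalized projection onto $\mathcal F^\perp$ of the first unused column $z$ of $Z$. This replaces $\mathcal F$ by $\mathcal F+\operatorname{span}(z)$.

The same operations apply to $U$, with $Y$ in place of $Z$.

Begin by evaluating $Ub$ and $Vc$ with (a). Suppose that $\mathcal E\subseteq\widetilde{\mathcal P}_i$ and $\mathcal F\subseteq\widetilde{\mathcal Q}_i$ before round $i$, as is true for $i=1$. First apply (b), where needed, to all vectors named in that round. This adjoins only columns of $Y$ and $Z$, so the inclusions persist.

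The requested products now have the form $U(Aw)$ with $w\in\widetilde{\mathcal Q}_i$, or $V(A^*w)$ with $w\in\widetilde{\mathcal P}_i$. Evaluate them with (a). By (2.2) we then have $\mathcal E\subseteq\widetilde{\mathcal P}_{i+1}$ and $\mathcal F\subseteq\widetilde{\mathcal Q}_{i+1}$.

After the last round, one more application of (b) gives (4.4). At most $N+1$ columns of either Gaussian matrix have been used. Complete $U$ and $V$ according to their conditional distributions.

By (4.4), $\|b'-A'x'\|=\|b-AV^*x'\|\ge\rho_{k+1,N+1}$. Now apply Theorem 2, noting that $\log^3(k+1)\le CN$. □

**COROLLARY.** *Let a class of triples $(A,b,c)$ with $b,c\neq0$ be closed under* (4.2), *and let $\varepsilon_0\ge0$. Suppose that some method, using $N$ products in $k\le N$ rounds, attains relative residual at most $\varepsilon_0$ with probability at least $\frac12$ on every member. Then on every member USYMQR attains relative residual at most $(1+\eta)\varepsilon_0$ within $C\eta^{-3}kN$ steps.*

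*Proof.* Fix a member and take $\delta=\frac14$ in Theorem 3. With positive probability the method succeeds and (4.3) holds. The numbers $\rho_j$ are not random. □

The class may consist of the copies of a single triple. It may also be defined by any conditions on the dimension and the singular values.

## 5. Two special cases

If $A$ is symmetric and $c=b$, then $\mathcal Q_j$ is the usual Krylov subspace and USYMQR is MINRES. It is then natural to let the competitor exploit symmetry as well.

**THEOREM 4.** *If $A=A^*$ and $c=b$, then Theorem* 3 *also holds with $V=U$.*

*Proof.* Carry out the construction in the proof of Theorem 3 with one orthogonal matrix, one subspace, and the single Gaussian matrix $Y$. It places $U^*x'$ in the span of the columns of $A^i[b,Y]$, $0\le i\le k$.

In a basis of eigenvectors, apply Theorem 1 with $s=N+1$, $d=k+1$, $\mathcal L=A\mathcal Q_{k+1}$, and $f_1=f_2=(\lambda,\dots,\lambda^{k+1})^*$. The distance in (3.2) is then at most $\|b'-A'x'\|$. Every $\psi\in\Psi_R$ has $\psi(0)=1$ and degree at most $2dR$. Hence $\psi(A)r\in b+A\mathcal Q_j$ for $r\in b+\mathcal L$ and $j\ge d+2dR$, and the claim follows from (2.4). □

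The extra steps in Theorem 2 are spent on singular values that polynomials of low degree can single out. If there are none, no extra steps are needed. Let $\sigma_1,\dots,\sigma_n$ be the singular values of $A$. Let $\mu_k$ be the least number such that

$$f(\sigma_i)^2\le\mu_k\sum_{l=1}^nf(\sigma_l)^2$$

for all $i$ and all real polynomials $f$ of degree at most $k+1$.

**THEOREM 5.** *If $\mu_k^{-1}\ge C\eta^{-1}(s+k+\log^3(2/\delta))$, then $\rho_k\le(1+\eta)\rho_{k,s}$ with probability at least $1-\delta$.*

*Proof.* Use the setting of the proof of Theorem 2. The hypothesis implies $\mu_k\le\tau/2$ and $k\mu_k\le\frac12$.

Take all $\omega_i=1$. Then $\sum_i(1-\pi_i)=\dim\mathcal L\le k$. Since $f_\nu(\sigma_i)f_\nu(\sigma_i)^*\preceq\mu_kF_\nu^*F_\nu$, we obtain $G_\nu\succeq\frac12F_\nu^*F_\nu$. It follows that $K_\nu(\sigma_i)\le2\mu_k\le\tau$.

Thus this $\omega$ solves (3.6), and $\|\hat r\|=\rho_k$. Apply Lemma 2 and let $\varepsilon$ decrease to zero. □

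For example, $\mu_k\le1/M$ if every singular value has multiplicity at least $M$. Large multiplicities are also used in the hard instances of [2], [8], [11]. Lemmas 1, 3, and 4 are what remove any such hypothesis from Theorems 2–4.

## 6. Examples

*Example* 1. The order $ks$ in Theorem 2 is necessary. Let $d=\lceil k/2\rceil$ and $n=sd$. Let $A$ be tridiagonal with diagonal entries 2 and offdiagonal entries 1, and let $b=c=e_1$. Then $\mathcal Q_j=\operatorname{span}(e_1,\dots,e_j)$ for $j\le n$. The last entry of $A^{-1}e_1$ is $\pm1/(n+1)$, so $\rho_j>0$ for $j<n$.

On the other hand, $\widetilde{\mathcal Q}_k$ contains the columns of $[Z,A^2Z,\dots,A^{2d-2}Z]$. The eigenvalues of $A^2$ are distinct. If the columns of $Z$ are sums of disjoint groups of $d$ eigenvectors, this matrix reduces to nonsingular Vandermonde blocks. Its determinant is therefore a nonzero polynomial in $Z$, and $\rho_{k,s}=0$ almost surely. Hence at least $ks/2$ steps are needed, whatever factor is allowed in the residual.

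A method can also read this matrix with $N=n$ products in one round. So Theorem 3 has the right order when the number of rounds is bounded.

*Example* 2. With the same $A$ and $b$, take $c=A^{-1}b$. The method that returns $c'$ is exact on every copy (4.2), and USYMQR terminates in one step. LSQR needs $n$ steps, because $b$ has a nonzero component along each of the $n$ eigenvectors. Thus LSQR cannot replace USYMQR in Theorem 3. Adjoining $A^{-1}b$ as an extra starting vector in Example 1 shows likewise that Theorem 2 fails for arbitrary additional vectors.

*Example* 3. For unsymmetric matrices one cannot take $V=U$ in Theorem 3. Let

$$A=\begin{bmatrix}I&B\\0&I\end{bmatrix},$$

where $B$ is diagonal with distinct positive entries $t_i$. Every matrix similar to $A$ satisfies $A'^{-1}=2I-A'$, so one product solves the system.

The singular values $\frac12\bigl(\sqrt{t_i^2+4}\pm t_i\bigr)$ are distinct. Choose $b$ with a nonzero component along every left singular vector, and let $c=A^*b$. By (2.3) the residual at step $j$ is $\chi(AA^*)b$ with $\chi(0)=1$ and $\deg\chi\le j$. Hence $\rho_j>0$ for $j<n$. Our results are therefore consistent with the advantage that methods such as GMRES can draw from the eigenvalues.

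## 7. Conclusions

The minimization property of USYMQR extends beyond the subspace for which it was proved. Fix a failure probability and a factor greater than one in the residual. Then, in exact arithmetic and for every matrix and every pair of starting vectors, USYMQR

* matches $k$ steps with $s$ additional pairs of Gaussian vectors within $O(k(s+\log^3k))$ steps, which is the best possible order for $s\ge\log^3k$;
* matches any randomized method that uses $N$ products in $k$ rounds, on a random orthogonally equivalent copy, within $O(kN)$ steps.

For a fully sequential competitor the second bound is quadratic in $N$, whereas Example 1 gives only a linear lower bound. We have not closed this gap, and we do not know whether the logarithmic term in the first bound is needed. The constants obtained from (A)–(C) are large, so the results concern orders of growth.
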